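# A Short Proof of the Global Convergence of a Smoothing Newton Method for Solvable Monotone Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Huang proposed a smoothing Newton method with a mixed line search for the weighted complementarity problem. Their main theorem states that, if the underlying mapping is continuously differentiable and monotone and the problem has a solution, then the iterates are bounded and all their accumulation points are solutions. We give a short, self-contained proof of this theorem, with the algorithm and the assumptions unchanged. In sum and difference variables, boundedness follows from the triangle inequality in $\mathbb R^3$ and one use of monotonicity, and the bound obtained is explicit. A single estimate of the step length then shows both that the method is well defined and that its residual tends to zero.

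## 1. Introduction

Given a mapping $f:\mathbb R^n\to\mathbb R^n$ and a weight vector $w\ge 0$, the weighted complementarity problem (WCP) asks for a pair $(s,t)\in\mathbb R^{2n}$ with

$$s\ge0,\qquad t=f(s)\ge 0,\qquad s_it_i=w_i\quad(i=1,\dots,n).\tag{1}$$

For $w=0$ this is the standard complementarity problem (CP). Potra [2] introduced the linear weighted problem as a model for computing equilibria.

Smoothing Newton methods replace such a problem by a system of equations in which a smoothing parameter is driven to zero; see Qi, Sun, and Zhou [3]. The delicate point is to keep the iterates bounded when the solution set may be unbounded. For the CP, Sun [4] achieved this for monotone Lipschitz mappings, and Zhao and Li [5] constructed a trajectory that is bounded exactly when a monotone (or $P_*$) problem is solvable. Huang [6] obtained a smoothing method for the monotone CP that needs only solvability, and Huang, Hu, and Han [7] treated symmetric cones with a nonmonotone line search.

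Jiang and Huang [1] carried Huang's framework over to WCP (1) under the following hypothesis.

**Assumption 1.** The mapping $f$ is continuously differentiable and monotone, that is, $(x-y)^\top(f(x)-f(y))\ge0$ for all $x,y$, and WCP (1) is solvable.

They describe their proof as a simplification of the one in [6]. It is the simplest earlier proof of their theorem that we know, and we compare our argument with it. The later work of Tang and Zhang [8] concerns a different algorithm and obtains boundedness under additional assumptions.

In this paper we prove the theorem of [1] by working with $s+t$ and $s-t$. In these variables monotonicity becomes nonexpansiveness, as observed by Minty [9], and the smoothed equation behaves like a contraction with factor $|1-\nu|/(1+\nu)$, where $\nu$ is the smoothing parameter. The mechanism is the one that bounds Browder's approximants to a fixed point [10]. Reading a smoothed absolute value as a Euclidean norm is also a familiar device (see, for example, [11, Proposition 3.1]), and so is bounding a backtracking step from below on a compact set. Our contribution is the short proof obtained by combining these ideas. No cited result is used in it.

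Section 2 recalls the method and shows that it is well defined. Section 3 proves the convergence theorem, and Section 4 concludes.

All norms are Euclidean, and we write $r=(\nu,s,t)$ and $r^k=(\nu_k,s^k,t^k)$. We shall use the elementary equivalence

$$u^\top v\ge0\iff\|u-v\|\le\|u+v\|.\tag{2}$$

## 2. The Smoothing Newton Method

For $\nu\ge0$ and $z\in\mathbb R^n$, define $h(\nu,z)\in\mathbb R^n$ by

$$h_i(\nu,z):=\sqrt{(1-\nu)^2z_i^2+4w_i+4\nu}.$$

The system used in [1], which is based on the smoothing function of [12], is $G(r)=0$, where

$$G(r):=\begin{pmatrix}\nu\\ t-f(s)\\ \Phi(r)\end{pmatrix},\qquad \Phi(r):=(1+\nu)(s+t)-h(\nu,s-t).$$

If $f$ is continuously differentiable, then $G$ is continuous for $\nu\ge0$ and continuously differentiable for $\nu>0$.

**Lemma 1.** *Let $\nu\ge0$.*

(a) *$G(r)=0$ if and only if $\nu=0$ and $(s,t)$ solves WCP (1).*

(b) *For all $z,z^*\in\mathbb R^n$,*
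$$\|h(\nu,z)-h(0,z^*)\|^2\le\|(1-\nu)z-z^*\|^2+4n\nu .$$

*Proof.* (a) The equation $s_i+t_i=h_i(0,s-t)$ says that $s_i+t_i\ge0$ and $s_it_i=w_i$. Since $w_i\ge0$, this is equivalent to $s_i,t_i\ge0$ and $s_it_i=w_i$.

(b) The numbers $h_i(\nu,z)$ and $h_i(0,z^*)$ are the lengths of the vectors

$$\big((1-\nu)z_i,\ 2\sqrt{w_i},\ 2\sqrt\nu\big)\qquad\text{and}\qquad\big(z_i^*,\ 2\sqrt{w_i},\ 0\big).$$

The lengths differ by at most the distance between the vectors. Square this inequality and sum over $i$. $\square$

**Proposition 1.** *If $f$ is continuously differentiable and monotone, then $G'(r)$ is nonsingular whenever $\nu>0$.*

*Proof.* A vector in the kernel of $G'(r)$ has the form $(0,u,v)$, with

$$v=f'(s)u,\qquad(1+\nu)(u+v)=D(u-v).$$

Here $D$ is diagonal with $D_{ii}=(1-\nu)^2(s_i-t_i)/h_i(\nu,s-t)$, so $|D_{ii}|\le|1-\nu|$. Monotonicity gives $u^\top v=\lim_{\theta\downarrow0}u^\top(f(s+\theta u)-f(s))/\theta\ge0$. Hence, by (2),

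$$(1+\nu)\|u+v\|\le|1-\nu|\,\|u-v\|\le|1-\nu|\,\|u+v\|.$$

Since $|1-\nu|<1+\nu$, we get $u+v=0$, and then $u-v=0$ by (2). $\square$

**Algorithm 1** (Jiang and Huang [1]).

*Step 0.* Choose $\delta,\sigma\in(0,1)$, an integer $M\ge1$, $\eta_0\in[0,1]$, a point $r^0$ with $\nu_0>0$, and $\rho>1$ with $\|G(r^0)\|\le\rho\nu_0$. Put $c:=\sigma(1-1/\rho)$, $e:=(1,0,\dots,0)^\top$, $C^0:=\|G(r^0)\|$, $m_0:=1$, and $k:=0$.

*Step 1.* Stop if $G(r^k)=0$.

*Step 2.* Solve $G(r^k)+G'(r^k)d^k=(C^k/\rho)e$ for $d^k$.

*Step 3.* Take for $\gamma_k$ the largest $\gamma\in\{1,\delta,\delta^2,\dots\}$ with $\|G(r^k+\gamma d^k)\|\le(1-c\gamma)C^k$, and put $r^{k+1}:=r^k+\gamma_kd^k$.

*Step 4.* Put $\Delta_k:=\sum_{i=0}^{m_k}\eta_{k-i}(C^{k-i}-C^k)$. If $\Delta_k>0$, put $\eta_{k+1}:=0$; if not, choose any $\eta_{k+1}\in(0,1]$. Put

$$Q^{k+1}:=1+\eta_{k+1}\sum_{i=0}^{m_k}\eta_{k-i},\qquad C^{k+1}:=\frac{\eta_{k+1}\sum_{i=0}^{m_k}\eta_{k-i}C^{k-i}+\|G(r^{k+1})\|}{Q^{k+1}}.$$

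*Step 5.* Put $m_{k+1}:=\min\{k+1,M\}$, increase $k$ by one, and return to Step 1.

For $k=0$ the sums contain the index $-1$, which [1] leaves undefined. We take $C^{-1}:=C^0$ and any $\eta_{-1}\in[0,1]$. The choice $\eta_{-1}=0$ simply drops that term.

The analysis takes place in the set

$$\mathcal N:=\{(r,C):\ 0<\nu\le\nu_0,\ \ \|G(r)\|\le C\le\rho\nu\}.$$

On $\mathcal N$ we have $C\ge\|G(r)\|\ge\nu>0$. By Proposition 1, the Newton direction $d=d(r,C):=G'(r)^{-1}\big((C/\rho)e-G(r)\big)$ is defined and continuous on $\mathcal N$. Its first component is $C/\rho-\nu$. Therefore, for $\gamma\in[0,1]$, the first component of $r+\gamma d$ satisfies

$$0<C/\rho\le(1-\gamma)\nu+\gamma C/\rho\le\nu.\tag{3}$$

**Lemma 2.** *Let $f$ be continuously differentiable and monotone, and let $K\subset\mathcal N$ be compact. Then there is $\bar\gamma\in(0,1]$ such that*

$$\|G(r+\gamma d)\|\le(1-c\gamma)C\qquad\text{for all }(r,C)\in K\text{ and }\gamma\in[0,\bar\gamma].$$

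*Proof.* By (3), the segment from $r$ to $r+d$ lies in the region where $G$ is continuously differentiable. Thus

$$G(r+\gamma d)=(1-\gamma)G(r)+\gamma\frac C\rho e+\gamma CE,\qquad E:=\frac1C\int_0^1\big[G'(r+\theta\gamma d)-G'(r)\big]d\;\mathrm d\theta .$$

As a function of $(r,C,\gamma)$, the vector $E$ is continuous on the compact set $K\times[0,1]$ and vanishes when $\gamma=0$. By uniform continuity, there is $\bar\gamma\in(0,1]$ such that $\|E\|\le1-1/\rho-c$ on $K\times[0,\bar\gamma]$; this bound is positive because $\sigma<1$. Since $\|G(r)\|\le C$, the claim follows from the triangle inequality. $\square$

**Lemma 3.** *Let $f$ be continuously differentiable and monotone. Then Algorithm 1 is well defined and generates an infinite sequence. For all $k\ge0$, we have $(r^k,C^k)\in\mathcal N$ and*

$$\|G(r^{k+1})\|\le C^{k+1}\le\Big(1-\frac{c\gamma_k}{M+2}\Big)C^k.\tag{4}$$

*Proof.* Suppose that $(r^k,C^k)\in\mathcal N$ and $C^0\ge\dots\ge C^k$, as is the case for $k=0$. Then $G(r^k)\ne0$, the direction $d^k$ exists, and $\gamma_k$ exists by Lemma 2 applied to a single point.

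We have $\Delta_k\ge0$, so Step 4 forces $\eta_{k+1}\Delta_k=0$. Consequently

$$Q^{k+1}(C^{k+1}-C^k)=\eta_{k+1}\Delta_k+\|G(r^{k+1})\|-C^k=\|G(r^{k+1})\|-C^k.\tag{5}$$

The right-hand side is at most $-c\gamma_kC^k$ by Step 3, and $1\le Q^{k+1}\le M+2$. This gives both inequalities in (4). Finally, (3) gives $C^{k+1}\le C^k\le\rho\nu_{k+1}$ and $0<\nu_{k+1}\le\nu_k$, so $(r^{k+1},C^{k+1})\in\mathcal N$. $\square$

Identity (5) says that the mixed rule in Step 4 is a two-term average of the kind used by Zhang and Hager [13].

## 3. Global Convergence of Algorithm 1

We can now prove [1, Theorem 1].

**Theorem 1.** *Under Assumption 1, the sequence $\{r^k\}$ generated by Algorithm 1 has the following properties.*

(a) *It is bounded.*

(b) *$G(r^k)\to0$, and each accumulation point of $\{(s^k,t^k)\}$ is a solution of WCP (1).*

*Proof.* (a) By Lemma 3, it suffices to show that $\mathcal N$ is bounded. Fix a solution $(s^*,t^*)$ and put

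$$\lambda:=\max\{1,\nu_0\},\qquad L:=\|s^*\|+\|t^*\|+2\rho\lambda .$$

For $(r,C)\in\mathcal N$, write

$$a:=(s+t)-(s^*+t^*),\qquad b:=(s-t)-(s^*-t^*),\qquad R:=\|a\|.$$

Both $\|t-f(s)\|$ and $\|\Phi(r)\|$ are at most $\rho\nu$. By monotonicity, (2) applies to $u=s-s^*$ and $v=f(s)-t^*$. Since $u+v=a-(t-f(s))$ and $u-v=b+(t-f(s))$, we obtain

$$\|b\|\le R+2\rho\nu.\tag{6}$$

Next, $h(\nu,s-t)=(1+\nu)(s+t)-\Phi(r)$ by definition, and $h(0,s^*-t^*)=s^*+t^*$ by Lemma 1(a). Hence Lemma 1(b) reads

$$\|(1+\nu)a+\nu(s^*+t^*)-\Phi(r)\|^2\le\|(1-\nu)b-\nu(s^*-t^*)\|^2+4n\nu.\tag{7}$$

The norm on the left is at least $(1+\nu)R-L\nu$. By (6) and $|1-\nu|\le\lambda$, the norm on the right is at most $|1-\nu|R+L\nu$. If $R\ge L$, the first of these bounds is nonnegative, and so

$$4n\nu\ge\big((1+\nu)R-L\nu\big)^2-\big(|1-\nu|R+L\nu\big)^2=4\nu R\big(R-\max\{1,\nu\}L\big).$$

Dividing by $4\nu$ gives $R(R-\lambda L)\le n$. Thus, whether or not $R\ge L$,

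$$R\le\lambda L+\sqrt n .$$

Since $s-s^*=(a+b)/2$ and $t-t^*=(a-b)/2$, it follows from (6) that

$$\max\{\|s-s^*\|,\ \|t-t^*\|\}\le\lambda L+\sqrt n+\rho\nu_0 .\tag{8}$$

Also $0<\nu\le C\le\rho\nu_0$, so $\mathcal N$ is bounded.

(b) By (4), $C^k$ decreases to a limit $C^*\ge0$. Suppose that $C^*>0$. Then every pair $(r^k,C^k)$ lies in

$$K:=\{(r,C)\in\mathcal N:\ C\ge C^*\}.$$

This set is bounded by the proof of (a), and it is closed because $\nu\ge C^*/\rho$ on it. Lemma 2 therefore gives $\gamma_k\ge\delta\bar\gamma$ for all $k$. By (4), $C^k\to0$ geometrically, a contradiction.

Hence $\nu_k\le\|G(r^k)\|\le C^k\to0$. By continuity, $G(0,\bar s,\bar t)=0$ at every accumulation point $(\bar s,\bar t)$ of $\{(s^k,t^k)\}$, and Lemma 1(a) shows that $(\bar s,\bar t)$ solves WCP (1). $\square$

**Remark 1.** With $\hat s:=s+\nu t-\Phi(r)/2$ and $\hat t:=t+\nu s-\Phi(r)/2$, inequality (7) is equivalent to $(\hat s-s^*)^\top(\hat t-t^*)\le n\nu$. This is the inequality on which [1] relies, following the approach of [6]. In its derivation in [1, (30)], the term $(s^*)^\top t^*=\sum_iw_i$ enters the expanded product with the wrong sign, which is harmless only for $w=0$. Lemma 1(b) establishes the inequality for every $w\ge0$, because the weights cancel in the distance between the two vectors.

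**Remark 2.** The proof of (a) in [1] introduces four auxiliary sequences and an auxiliary function, applies monotonicity at two different pairs of points, and treats $\{s^k\}$ and $\{t^k\}$ separately, the first by contradiction. Here these steps are replaced by (6), (7), and a difference of two squares. The proof of (b) in [1] identifies the limits of $C^k$ and $\|G(r^k)\|$, distinguishes two cases for the step lengths, and passes to the limit in a rejected line search test. Here it is enough to reuse Lemma 2, which was already needed to show that the algorithm is well defined.

## 4. Conclusions

For a continuously differentiable monotone mapping and a solvable WCP, we have shown by an elementary argument that the iterates of the Jiang–Huang method are bounded and accumulate only at solutions. The proof covers every nonnegative weight vector and every admissible choice of the parameters, and it yields the explicit bound (8). As in [1], neither convergence of the whole sequence nor a rate of convergence is asserted.
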